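\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title{Anti-Synchronization in Random Geometric Graphs\\ on the Two-Sphere via Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether the Kuramoto model on a random geometric graph synchronizes from almost every initial state. This is known for graphs sampled from a sphere whose dimension grows with the number $n$ of vertices, and Abdalla, Bandeira and Invernizzi asked what happens in low dimension. On the two-sphere there is no topological obstruction, and smooth initial data are known to synchronize. We show that global synchronization nevertheless fails there, with high probability, for every mean degree between $C\log n$ and $n^{2/3-\kappa}$, where $\kappa>0$ is arbitrary. The energy has polynomially many nonsynchronized local minimizers, each carrying a vortex and an antivortex that are pinned by the sampling noise. The proof treats the vertex positions as frozen auxiliary variables and passes to a rotary gauge, a setup that resembles a mechanism recently proposed against mode collapse in transformers. The pinning is detected by resampling one auxiliary variable at a time.
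\end{abstract}

\maketitle

\section{Introduction}

The homogeneous Kuramoto model on a graph is the system
\begin{equation}\label{eq:kuramoto}
\dot\theta_i=\sum_{j:\,j\sim i}\sin(\theta_j-\theta_i),\qquad \theta_i\in\R/2\pi\mathbb Z .
\end{equation}
It is a basic model of coupled oscillators, and it is also the high-temperature limit of masked self-attention on the circle \cite{GLPR25,CRMB24}. A graph is \emph{globally synchronizing} if almost every solution converges to a state in which all phases agree.

Many random graphs have this property. Erd\H{o}s--R\'enyi graphs have it as soon as they are connected \cite{LXB19,ABKSST22,JMS25}. Abdalla, Bandeira and Invernizzi \cite{ABI24} turned to random geometric graphs, in which uniform points of a sphere are joined when they are close. They proved global synchronization when both the mean degree and the dimension grow with $n$, and asked about small dimensions. On the circle the answer is negative for a topological reason, since the phase can wind around the circle \cite{DFG25}.

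The two-sphere is the first case without such an obstruction. Every continuous map $\mathbb S^2\to\mathbb S^1$ has a real-valued phase, and the heat equation drives this phase to a constant. Accordingly, De Vita, Groisman and Huang \cite{DGH25} proved that random geometric graphs on $\mathbb S^2$ synchronize with high probability when the initial data converge to a smooth function. Their theorem leaves the remaining initial data open. This leads to the question of the present paper: \textit{Is a random geometric graph on the two-sphere globally synchronizing once its degree is well above the connectivity threshold?}

\subsection{Contributions}

We answer this question in the negative. Our framework resembles the auxiliary-variable mechanism of Imaizumi, Koyama, Isobe and Hayashi \cite{IKIH26}. They attach a frozen label to each particle and optimize the state separately at each label. They observe that a configuration which is collapsed in a label-dependent rotary gauge has a marginal law spread over a rotation orbit. In their setting the gauge is built into the interaction. Our interaction contains no gauge, and we show that the randomness of the labels is enough to hold one in place.

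\begin{itemize}
\item \textbf{Failure of global synchronization up to degree $n^{2/3-\kappa}$.}
For all mean degrees from a constant multiple of $\log n$ to $n^{2/3-\kappa}$, the graph has, with high probability, polynomially many stable nonsynchronized states (Theorem~\ref{thm:main}).
\item \textbf{Collapse in the gauge frame with a uniform marginal.}
When the degree is at least of order $\log^6n$, the phase in each of these states is close to the longitude about some axis. Hence its empirical law is asymptotically uniform on the circle.
\item \textbf{A resampling proof of pinning.}
We confine the vortices to two polar caps and show that the confinement is inactive for some cap radius (Theorem~\ref{thm:pin}). The argument needs no formula for the vortex core and no nondegeneracy of a Hessian.
\end{itemize}

\subsection{Notation}
We write $\ell:=\log n$. We fix $\kappa\in(0,2/3)$ and take $n$ large. The positive constants $c,C$ depend at most on $\kappa$, and $o(1)$ is uniform in all other parameters. Geodesic distance is $d$, closed geodesic discs are $B(x,r)$, the area of a set is $|U|$, and its $r$-neighborhood is $U^{+r}$. Sums over $i\sim j$ run over ordered pairs of neighbors. For a function $f$ on the vertices we put $df_{ij}:=f_j-f_i$.

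\section{Variational Framework with Frozen Positions}\label{sec:framework}

\subsection{Preparation: the Kuramoto energy on a random geometric graph}

Let $G(n,\varepsilon)$ be the graph on $n$ independent uniform points of the unit sphere $\mathbb S^2$, with an edge between two points at geodesic distance at most $\varepsilon$. We dilate by $R:=1/\varepsilon$. The auxiliary space $\mA$ is then the sphere of radius $R$, with uniform probability measure $\rho$. The labels $\xi=(\xi_1,\dots,\xi_n)$ have law $\rho^{\otimes n}$, and $i\sim j$ means $i\ne j$ and $d(\xi_i,\xi_j)\le1$. The number of labels per unit area is $N:=n\varepsilon^2/(4\pi)$, so the mean degree is about $\pi N$.

Up to a change of time, \eqref{eq:kuramoto} is the gradient descent flow of
\[
\mE(\theta):=\frac{4}{\pi N^2}\sum_{i\sim j}\bigl(1-\cos(\theta_j-\theta_i)\bigr).
\]
Throughout we assume, for a large absolute constant $C_0$, that
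\begin{equation}\label{eq:range}
C_0\log n\le n\varepsilon^2\le n^{2/3-\kappa}.
\end{equation}

We use two levels of equidistribution. Fix a partition of $\mA$ into cells $W$ of diameter at most $1/100$ and area at least $c$.

\begin{definition}[Regular and balanced labels]
The labels are \emph{regular} if every cell $W$ contains between $N|W|/3$ and $3N|W|$ of them. They are \emph{balanced} if, in addition, $n\varepsilon^2\ge\ell^6$ and $\mA$ has a measurable partition into sets $Q_i\subset B(\xi_i,\delta)$ of area $1/N$, where $\delta:=\ell/\sqrt N$.
\end{definition}

Regular labels give a connected graph. For balanced labels we have $\delta\ell\le C/\ell$.

\subsection{The rotary gauge and the confined energies}

Fix an axis. Let $\varphi(x)$ be the longitude of $x$, and let $p(x)$ be the distance from $x$ to the nearer pole. Let $A(x,y)\in(-\pi,\pi]$ represent $\varphi(y)-\varphi(x)$. Then
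\begin{equation}\label{eq:A}
|A(x,y)|\le C/(1+p(x))\qquad\text{if } d(x,y)\le 20 .
\end{equation}
We describe a state by \emph{real} gauge variables $q\in\R^n$ and put
\[
\theta_i:=\varphi(\xi_i)+q_i,\qquad u_i:=e^{\ii\theta_i},\qquad t_{ij}:=q_j-q_i+A(\xi_i,\xi_j).
\]
The state $q\equiv0$ is collapsed in the gauge frame and has a vortex at each pole. To keep the vortices near the poles, we convexify the interaction elsewhere. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\cos(\min\{|t|,1\})$. Then $\frac12\le\psi''\le1$ and $\psi(t)\ge1-\cos t$, with equality for $|t|\le1$.

\begin{definition}[Confined energy]
Let $s\in[\ell,R/2]$. A point $x$ is \emph{outer} if $p(x)>s$, and \emph{inner} otherwise. Put $h_s(x,y,t):=\psi(t)$ if $x$ and $y$ are both outer, and $h_s(x,y,t):=1-\cos t$ otherwise. Define
\[
\mE_s(q):=\frac4{\pi N^2}\sum_{i\sim j}h_s(\xi_i,\xi_j,t_{ij}),\qquad M(s):=\min_{q\in\R^n}\mE_s(q).
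\]
A minimizer is \emph{cohesive} if $|t_{ij}|<1$ on every edge with two outer endpoints.
\end{definition}

The minimum is attained. Indeed, $\mE_s$ is coercive in the differences within each component of the outer graph. It is also unchanged when such a component, or a single inner variable, is shifted by $2\pi$. Since $\psi\ge1-\cos$, the function $M$ is nonincreasing.

\begin{proposition}[Cohesive minimizers]\label{prop:cohesive}
A cohesive minimizer of $\mE_s$ is a local minimizer of $\mE$. Along every cycle of outer vertices, its phase has the same winding number as $\varphi$.
\end{proposition}

\subsection{The conditional potential}

Let $q$ minimize $\mE_s$. As in \cite{IKIH26}, we consider the potential felt at a single auxiliary value $y\in\mA$, and the cost of the best Dirac state there:
\[
\Phi_y(z):=\frac8{\pi N^2}\sum_{j:\,d(y,\xi_j)\le1}h_s\bigl(y,\xi_j,q_j-z+A(y,\xi_j)\bigr),\qquad V(y):=\min_{z\in\R}\Phi_y(z).
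\]
Let $\xi^{i,y}$ be obtained from $\xi$ by replacing $\xi_i$ with $y$. For a function $f$ of the labels, put
\[
\nabla_{i,y}f:=f(\xi^{i,y})-f(\xi),\qquad \mL f:=\sum_{i=1}^n\int\nabla_{i,y}f\,\rho(\mathrm dy).
\]

\begin{proposition}[Diracization under resampling]\label{prop:dirac}
The number $V(\xi_i)$ is the total contribution to $\mE_s(q)$ of the edges at $i$. Moreover, $\nabla_{i,y}M(s)\le V(y)-V(\xi_i)$ for all $i$ and $y$.
\end{proposition}

\section{Anti-Synchronization via Pinned Vortices}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Anti-synchronization on the two-sphere]\label{thm:main}
Assume \eqref{eq:range}. With probability at least $1-C/\log n$, the graph $G(n,\varepsilon)$ is connected and the following hold.
\begin{enumerate}
\item[(i)] \emph{Spurious minimizers.} The energy $\mE$ has at least $\varepsilon^{-2}(\log n)^{-C}$ nonsynchronized local minimizers, no two of which differ by a common rotation of the phases.
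\item[(ii)] \emph{Orbit structure.} If $n\varepsilon^2\ge\log^6n$, each of these minimizers satisfies
\[
\frac1n\sum_{i=1}^n\bigl|e^{\ii\theta_i}-e^{\ii(\varphi(\xi_i)+z)}\bigr|^2=o(1)
\]
for some $z\in\R$, where $\varphi$ is the longitude about some axis.
\end{enumerate}
\end{theorem}

A local minimizer of a real-analytic function is Lyapunov stable for its gradient descent flow \cite{AK06}. This gives the dynamical statement.

\begin{corollary}[No global synchronization]
Assume \eqref{eq:range}. With probability at least $1-C/\log n$, there is a nonempty open set of initial states from which \eqref{eq:kuramoto} on $G(n,\varepsilon)$ does not synchronize.
\end{corollary}

\subsection{Pinning with conditional Dirac states}\label{sec:pinning}

Three estimates on the confined energies lie behind Theorem~\ref{thm:main}. For a minimizer $q$ of $\mE_s$, let $e(x)$ be the part of $\mE_s(q)$ carried by edges with both endpoints in $B(x,10)$.

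\begin{proposition}[Local control]\label{prop:local}
There is an absolute constant $C_1\ge1$ such that, with $\Lambda:=\ell^{C_1}$, the following hold for regular labels, $s\in[\ell,R/2]$, and every minimizer of $\mE_s$.
\begin{enumerate}
\item[(i)] $M(s)\le C\ell$.
\item[(ii)] For every $x\in\mA$ and $y\in B(x,3)$, we have $V(y)\le Ce(x)/N$. For all labels $\xi_i,\xi_j\in B(x,3)$, adjacent or not, we have $h_s(\xi_i,\xi_j,t_{ij})\le Ce(x)$.
\item[(iii)] $e(x)\le1/\ell$ whenever $p(x)>s+\Lambda$.
\end{enumerate}
\end{proposition}

From now on we put
\[
J:=\lceil\ell^{15}\rceil,\qquad L:=2J\Lambda,\qquad s_k:=L+2k\Lambda\quad(0\le k\le J).
\]
These radii are polylogarithmic, whereas $R\ge n^{1/6}$.

\begin{proposition}[Small drift]\label{prop:drift}
For balanced labels and $s\in[L,2L]$, we have $\mL M(s)\le C\delta\ell$.
\end{proposition}

\begin{proposition}[Flatness near antipodal vortices]\label{prop:flat}
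For balanced labels, $M(L)-M(2L)\le C\delta\ell$.
\end{proposition}

\begin{theorem}[Pinning]\label{thm:pin}
Assume \eqref{eq:range} and fix an axis. With probability at least $1-C/\ell$, one of the energies $\mE_{s_1},\dots,\mE_{s_J}$ has a cohesive minimizer.
\end{theorem}

We outline the proof for balanced labels. Suppose that no minimizer is cohesive. Then the minimizer for $s_{k+1}$ has energy of order one at a place where every minimizer for $s_k$ has almost none. Resampling the labels there should make the gap $M(s_k)-M(s_{k+1})$ fluctuate on the scale $N^{-1/2}$. By Proposition~\ref{prop:drift}, no strong drift counteracts this, so the gap is rarely much smaller than $N^{-1/2}$. But Proposition~\ref{prop:flat} bounds the sum of all $J$ gaps by $C\ell^2N^{-1/2}$. The full argument is in Appendix~\ref{app:pin}.

\section{Examples}

\begin{example}[Polylogarithmic degree]
Let $n\varepsilon^2=\log^bn$ with $b>1$. With high probability, $G(n,\varepsilon)$ has $n^{1-o(1)}$ stable nonsynchronized states. An Erd\H{o}s--R\'enyi graph of the same mean degree has none \cite{ABKSST22}. Thus no polylogarithmic degree condition extends the theorem of \cite{ABI24} to all spheres of dimension at least two.
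\end{example}

\begin{example}[A consistent graph Laplacian]
Let $\varepsilon=n^{-1/5}$, so that the degree is of order $n^{3/5}$. Here $n\varepsilon^4\gg\log n$, which is the regime where the rescaled graph Laplacian converges pointwise to the Laplace--Beltrami operator. Theorem~\ref{thm:main} still gives $n^{2/5-o(1)}$ stable states whose order parameter $|n^{-1}\sum_ie^{\ii\theta_i}|$ is $o(1)$.
\end{example}

\begin{example}[Windowed attention]
In the language of \cite{IKIH26}, the function $\mathbf 1\{d(x,y)\le1\}$ is a nonnegative positional factor, and so the global optimizers are collapsed. Theorem~\ref{thm:main}(ii) shows that, for randomly sampled positions, the same factor also supports local optimizers of rotary type.
\end{example}

\section{Conclusion and Future Directions}

We showed that random geometric graphs on $\mathbb S^2$ fail to be globally synchronizing far above the connectivity threshold. The obstruction comes from the frozen labels, whose fluctuations hold a pair of vortices in place.

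Our result does not cover degrees of order $n^{2/3}$ and above, the constant-factor window between the connectivity threshold and $C_0\log n$, or spheres of fixed dimension three and higher. We expect the exponent $2/3$ to be sharp. Heuristically, the attraction of an antipodal vortex pair has curvature $R^{-2}$, the noise has curvature about $N^{-1/2}$, and the two balance at $N\approx n^{2/3}$. We have not proved synchronization beyond this point.

\appendix

\section{Related Work}

\subsection{Global synchronization of graphs}
Sufficiently dense graphs and good expanders are globally synchronizing \cite{KST21,ABKSST22}. The results for geometric graphs in high dimension \cite{ABI24,FZ26} rest on spectral estimates. In fixed dimension with $\varepsilon\to0$, the normalized spectral gap tends to zero, so expander criteria do not apply. The classical counterexamples are twisted states on rings \cite{WSG06}. The works closest to ours treat random geometric graphs on the circle \cite{DFG25}, on tori \cite{CGHV25}, and on $\mathbb S^2$ with smooth initial data \cite{DGH25}. To our knowledge, stable nonsynchronized states had not been established for connected random geometric graphs on $\mathbb S^2$.

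\subsection{Auxiliary variables}
The rotary gauge over frozen labels and the label-by-label optimization of a conditional potential have counterparts in \cite{IKIH26}, whose terminology we adopt. That paper studies global optimizers for a fixed label law. We study local optimizers and use the conditional potential to control the effect of changing the labels. No theorem of \cite{IKIH26} is needed below.

\subsection{Vortices and disorder}
Pinning of vortices by inhomogeneities is classical in superconductivity; see \cite{LM99} for a rigorous deterministic model. Vortex energies for nonlocal interactions are studied in \cite{Sol24}. We use the ball construction of Jerrard \cite{Jer99} and Sandier \cite{San98}, Widman's hole-filling argument \cite{Wid71}, and the standard method of harmonic approximation. Averaging two deformations to cancel a first-order term goes back to proofs of the Mermin--Wagner theorem such as \cite{Pfi81}. Our small-gap estimate is in the spirit of Wegner's estimate \cite{Weg81} and uses the resampling Dirichlet form of Efron and Stein \cite{ES81}.

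\section{Technical Material for Sections~\ref{sec:framework} and~\ref{sec:main}}

\subsection{Proofs of Propositions~\ref{prop:cohesive} and~\ref{prop:dirac}}

\begin{proof}[Proof of Proposition~\ref{prop:cohesive}]
In a neighborhood of a cohesive minimizer we have $\mE_s=\mE$. Along an outer cycle, the $t_{ij}$ are the principal phase increments, and their sum equals the sum of the $A(\xi_i,\xi_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dirac}]
The term $j=i$ of $\Phi_{\xi_i}(z)$ is nonnegative and vanishes at $z=q_i$. By minimality of $q$, the sum of the other terms is also smallest at $z=q_i$. This proves the first claim. For the second, delete vertex $i$, which saves $V(\xi_i)$. Then insert a vertex at $y$ whose state minimizes $\Phi_y$, which costs at most $V(y)$.
\end{proof}

\subsection{Comparison of the graph with the sphere}

Let $\mG$ be the event that every cell contains between $N|W|/2$ and $2N|W|$ labels and, if $n\varepsilon^2\ge\ell^6$, that the labels are balanced. On $\mG$, the labels $\xi$ and all the labels $\xi^{i,y}$ are regular.

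\begin{lemma}[Equidistribution]\label{lem:good}
If $C_0$ is large enough, then $\Prob(\mG^c)\le Cn^{-10}$.
\end{lemma}

\begin{proof}
The cell counts follow from Chernoff's bound and a union bound. For balance we use \cite[Theorem~2]{GGHS20}. It states that, for $n$ independent uniform points on a closed connected surface and any $b>1$, with probability at least $1-C_bn^{-b}$ some map pushes the uniform law to the empirical law and moves no point by more than $C_b\ell^{3/4}n^{-1/2}$. After dilation by $R$, this distance is less than $\delta$. Let $Q_i$ be the preimage of $\xi_i$.
\end{proof}

For labels that are only regular, we obtain sets $Q_i\subset B(\xi_i,1/100)$ of area comparable to $1/N$ by dividing each cell equally among its labels. In either case, a function $f$ on the vertices defines a function $\tilde f$ on $\mA$ that equals $f_i$ on $Q_i$. For $f$ on the vertices and $g$ on $\mA$, put
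\[
D(f;U):=\frac1{N^2}\sum_{\substack{i\sim j\\ \xi_i,\xi_j\in U}}|df_{ij}|^2,\qquad
\mathcal D(g;U):=\iint_{\substack{x,y\in U\\ d(x,y)\le3/4}}|g(x)-g(y)|^2\dd x\dd y .
\]
Then $\mathcal D(\tilde f;U)\le CD(f;U^{+1})$. Let $H$ be convolution with a fixed smooth radial bump, supported in distances at most $1/2$ and normalized to have mass one.

\begin{lemma}[Smoothing and shell estimates]\label{lem:compare}
For bounded measurable $g$, any measurable $U$, and $\delta\le1/100$,
\begin{align}
\int_U\bigl(|\nabla Hg|^2+|g-Hg|^2\bigr)&\le C\,\mathcal D(g;U^{+1}),\label{eq:smooth}\\
\iint_{x\in U,\ |d(x,y)-1|\le2\delta}|g(x)-g(y)|^2\dd x\dd y&\le C\delta\,\mathcal D(g;U^{+2}).\label{eq:shell}
\end{align}
\end{lemma}

\begin{proof}
Both $Hg(x)-g(x)$ and $\nabla Hg(x)$ are integrals of $g(y)-g(x)$ against bounded kernels on $B(x,1/2)$. This gives \eqref{eq:smooth}. For \eqref{eq:shell}, average the inequality
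\[
|g(x)-g(y)|^2\le2|g(x)-g(z)|^2+2|g(z)-g(y)|^2
\]
over $z\in B(x,3/4)\cap B(y,3/4)$, a set of area at least $c$. In each term, the variable that does not appear ranges over a set of area at most $C\delta$.
\end{proof}

We record two consequences. First, \eqref{eq:smooth} and the usual Poincar\'e inequality give
\begin{equation}\label{eq:poincare}
\min_{z}\Bigl(\int_U|\tilde f-z|^2+\frac1N\sum_{\xi_i\in U}|f_i-z|^2\Bigr)\le Cr^2D(f;U^{+3})
\end{equation}
for an annulus $U$ whose inner radius and width are comparable to $r$, where $10\le r\le R/10$. The same holds for a band $\{p>\eta R\}$, with $r=R$ and a constant depending on $\eta$.

Second, suppose that the labels are balanced. Then $N^{-2}\sum_{i\sim j}$ is an integral over $\bigcup_{i\sim j}Q_i\times Q_j$. Apart from the blocks $Q_i\times Q_i$, this set differs from $\{d\le1\}$ only within the shell $\{|d-1|\le2\delta\}$, which is controlled by \eqref{eq:shell}.

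We also use the identity
\begin{equation}\label{eq:cacc}
dg_{ij}\,d(\chi^2g)_{ij}=\bigl(d(\chi g)_{ij}\bigr)^2-g_ig_j(d\chi_{ij})^2 .
\end{equation}

\subsection{Proofs of Propositions~\ref{prop:local} and~\ref{prop:drift}}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\textbf{(i) Total energy.} By \eqref{eq:A}, $\mE_s(0)\le C\int_\mA(1+p)^{-2}\le C\ell$.

\textbf{(ii) Pointwise bounds.} Write $h_{jk}:=h_s(\xi_j,\xi_k,t_{jk})$ for any two labels in $B(x,10)$. We always have $h_{jk}\ge\frac12|u_j-u_k|^2$, with equality unless both labels are outer. For two outer labels, $h_{jk}$ is comparable to $t_{jk}^2$. If the disc contains an outer point, it is far from the poles, and $t_{jk}$ is additive along paths in it.

Since $s\ge\ell$, the boundary $\{p=s\}$ is almost straight on this scale. Hence any two labels in $B(x,4)$ can be joined by a chain of boundedly many discs of radius $1/10$ in $B(x,6)$, such that choosing any label in each disc gives a path in the graph. If both labels are outer, the discs can be taken outer. Each disc contains between $cN$ and $CN$ labels. Apply the triangle inequality along these paths, to $t$ for outer pairs and to $u$ for other pairs, and average over the paths. Each edge receives bounded total weight, so
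\begin{equation}\label{eq:allpairs}
\sum_{\xi_j,\xi_k\in B(x,4)}h_{jk}\le CN^2e(x).
\end{equation}

Let $y\in B(x,3)$. The disc $B(y,1)$ contains at least $cN$ labels of the same type, inner or outer, as $y$. By \eqref{eq:allpairs}, one of them, say $\xi_k$, satisfies $\sum_{\xi_j\in B(x,4)}h_{kj}\le CNe(x)$. The choice $z=q_k+A(y,\xi_k)$ turns the terms of $\Phi_y(z)$ into the numbers $h_{kj}$. Thus $V(y)\le Ce(x)/N$.

Taking $y=\xi_i$ and using Proposition~\ref{prop:dirac}, we get $\sum_{k:\,k\sim i}h_{ik}\le CNe(x)$, and likewise for $j$. Now average the triangle inequality along $i,k,k',j$, where $k$ is a neighbor of $i$ of the same type as $i$, and $k'$ is a neighbor of $j$ of the same type as $j$. Together with \eqref{eq:allpairs}, this gives $h_{ij}\le Ce(x)$.

\textbf{(iii) Decay away from the caps.} The disc $B(x,\Lambda)$ is outer. On it $\varphi$ has a smooth branch, so $\theta$ is real-valued and $d\theta_{ij}=t_{ij}$. Write $B_r:=B(x,r)$, and let $10\le r\le\Lambda/4$. Take a $(1/r)$-Lipschitz cutoff $\chi$ that equals $1$ on $B_{2r}$ and $0$ outside $B_{3r}$. Test the Euler--Lagrange equation with $\chi^2(\theta-z)$. Since $\psi'(t)/t\in[\frac12,1]$, identity \eqref{eq:cacc} and then \eqref{eq:poincare} give
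\[
D(\theta;B_r)\le\min_z\frac{C}{r^2N}\sum_{2r-1\le d(x,\xi_i)\le3r+1}(\theta_i-z)^2\le C\bigl(D(\theta;B_{4r})-D(\theta;B_r)\bigr).
\]
Hence $D(\theta;B_r)\le\frac C{C+1}D(\theta;B_{4r})$. Iteration and part (i) yield $e(x)\le C\ell\Lambda^{-c}$, which is at most $1/\ell$ if $C_1$ is large.
\end{proof}

Since $\int_\mA e\le CM(s)$, parts (i) and (ii) also show that, for regular labels,
\begin{equation}\label{eq:Vmean}
\int V\dd\rho\le C\ell/n .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
By Proposition~\ref{prop:dirac},
\[
\mL M(s)\le\sum_iN\int_{Q_i}\bigl(V(y)-V(\xi_i)\bigr)\dd y .
\]
Let $y\in Q_i$ with $|p(y)-s|>\delta$. Then $y$ and $\xi_i$ have the same type. We choose $z=q_i+A(y,\xi_i)$ in $\Phi_y$. At most $CN\delta$ labels satisfy $1<d(\xi_i,\xi_j)\le1+\delta$, so Proposition~\ref{prop:local}(ii) gives
\[
V(y)\le V(\xi_i)+C\delta\,e(\xi_i)/N .
\]
These points $y$ contribute at most $C\delta N^{-1}\sum_ie(\xi_i)\le C\delta M(s)$. On the strip $\{|p-s|\le\delta\}$ we use $NV(y)\le Ce(y)$. The strip meets each disc of radius $10$ in area at most $C\delta$, so it also contributes at most $C\delta M(s)$.
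\end{proof}

\section{Proof of the Flatness Estimate}

In this appendix the labels are balanced, $s\in[L,2L]$, and $q$ minimizes $\mE_s$. For $v:\mA\to\mathbb C$, put
\[
\mF(v):=\frac2\pi\iint_{d(x,y)\le1}|v(x)-v(y)|^2\dd x\dd y .
\]
This functional is invariant under rotations of $\mA$. By \eqref{eq:shell} and Proposition~\ref{prop:local}(i),
\begin{equation}\label{eq:FE}
\mF(\tilde u)\le\mE(\theta)+C\delta\ell .
\end{equation}
By Proposition~\ref{prop:local}(ii)--(iii) and \eqref{eq:A},
\begin{equation}\label{eq:slow}
|q_i-q_j|+|u_i-u_j|=o(1)\qquad\text{if }\xi_i,\xi_j\in B(x,3)\text{ and }p(x)>2L+\Lambda .
\end{equation}

\subsection{Collapse in the gauge frame}

The next lemma is the source of the exponent $2/3$.

\begin{lemma}[Decay of the gauge variable]\label{lem:decay}
Put $D(r):=D(q;\{p>r\})$. Then $D(R/\ell)\le2\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the equation for $q$.} Let $\zeta$ be a function on the vertices that is constant on each of the two caps forming $\{p\le3L\}$. Minimality gives
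\[
\sum_{i\sim j}\psi'(A_{ij}+dq_{ij})\,d\zeta_{ij}=0,\qquad A_{ij}:=A(\xi_i,\xi_j).
\]
Reflection in the meridian through $x$ shows that $\int_{B(x,1)}\psi'(A(x,y))\dd y=0$. By antisymmetry of $A$,
\[
\iint_{d\le1}\psi'(A(x,y))\bigl(\tilde\zeta(y)-\tilde\zeta(x)\bigr)\dd x\dd y=0 .
\]
On the blocks $Q_i\times Q_j$ that contribute, $|A(x,y)-A_{ij}|\le C\delta/p(x)$. The integral of $(1+p(x))^{-2}$ is at most $C\ell$ over $\{d\le2\}$ and at most $C\delta\ell$ over the shell. The Cauchy--Schwarz inequality and \eqref{eq:shell} therefore give
\[
\Bigl|N^{-2}\sum_{i\sim j}\psi'(A_{ij})\,d\zeta_{ij}\Bigr|\le C\delta\sqrt{\ell D(\zeta;\mA)} .
\]
Subtracting this from the Euler--Lagrange equation, we obtain
\begin{equation}\label{eq:EL}
\Bigl|N^{-2}\sum_{i\sim j}\omega_{ij}\,dq_{ij}\,d\zeta_{ij}\Bigr|\le C\delta\sqrt{\ell D(\zeta;\mA)},\qquad
\omega_{ij}:=\int_0^1\psi''(A_{ij}+t\,dq_{ij})\dd t .
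\end{equation}
Here $\frac12\le\omega_{ij}\le1$ and $|1-\omega_{ij}|\le|A_{ij}|+|dq_{ij}|$. Note also that $D(3L)\le C\ell$.

\textbf{Step 2: an energy inequality.} Let $3L\le r\le R/10$. Let $\chi$ be a $(1/r)$-Lipschitz cutoff that equals $0$ on $\{p\le r\}$ and $1$ on $\{p\ge2r\}$. Choose a constant $z_+$ for the northern hemisphere and a constant $z_-$ for the southern one. The function $\zeta:=z_\pm+\chi^2(q-z_\pm)$ equals $q$ near the equator and is admissible in \eqref{eq:EL}. With $g=q-z_\pm$, we have $|d\zeta_{ij}|\le|d(\chi g)_{ij}|+|g_i||d\chi_{ij}|$. Identity \eqref{eq:cacc} and Young's inequality give
\begin{equation}\label{eq:cacc2}
D(2r)\le\frac C{r^2N}\sum_{r-1\le p(\xi_i)\le2r+1}(q_i-z_\pm)^2+C\delta^2\ell .
\end{equation}

\textbf{Step 3: decay over one scale.} Put $\alpha:=2/(1+3\kappa)<2$. We claim that there is a constant $K$ such that, for large $n$,
\begin{equation}\label{eq:onescale}
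D(Kr)\le\max\{K^{-\alpha}D(r),\delta\}\qquad(3L\le r\le R/\ell).
\end{equation}
Fix $K\ge10$ and suppose that this fails along a sequence with $n\to\infty$. Then $D(r)>\delta$, $r\to\infty$ and $R/r\to\infty$.

Use normal coordinates at the north pole, divided by $r$. By \eqref{eq:smooth} and Rellich's theorem, after subtracting constants and passing to a subsequence, $\tilde q/\sqrt{D(r)}$ converges in $L^2_{\rm loc}(\Omega)$ to a function $f$. Here $\Omega:=\{X\in\R^2:|X|>1\}$, and $\int_\Omega|\nabla f|^2\le C$ with $C$ independent of $K$.

Let $\phi\in C_c^\infty(\Omega)$ and $\zeta(x):=\phi(x/r)$. In this paragraph the constants may depend on $\phi$. We have $|d\zeta_{ij}|\le C/r$ and $D(\zeta;\mA)\le C$. Replacing $\omega_{ij}$ by $1$ in \eqref{eq:EL} costs at most $Cr^{-1}\sqrt{\ell D(r)}$. Replacing the sum by the integral over $\{d\le1\}$ costs at most $C\delta\sqrt{D(r)}$, as in Step~1. Both errors, and also $\delta\sqrt\ell$, are $o(\sqrt{D(r)})$. Thus, for every constant $z$,
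\[
\int_\mA(\tilde q(x)-z)\int_{B(x,1)}\bigl(\zeta(y)-\zeta(x)\bigr)\dd y\dd x=o\bigl(\sqrt{D(r)}\bigr).
\]
By Taylor's formula, the inner integral equals $r^{-2}(\frac\pi8\Delta\phi(x/r)+o(1))$. Passing to the limit gives $\int f\Delta\phi=0$, so $f$ is harmonic.

A harmonic function of finite Dirichlet energy on $\Omega$ has no logarithmic or growing terms in its Fourier expansion. Hence $|f(X)-f(\infty)|\le C/|X|$ for $|X|\ge2$. The same argument applies at the south pole. Using \eqref{eq:cacc2} with $Kr/2$ in place of $r$, we find
\[
D(Kr)\le\bigl(CK^{-2}+o(1)\bigr)D(r),
\]
with $C$ independent of $K$. This is a contradiction once $CK^{-2}<K^{-\alpha}$.

\textbf{Step 4: iteration.} By \eqref{eq:onescale}, $D(R/\ell)\le\delta+C\ell(L\ell/R)^\alpha$. Assumption \eqref{eq:range} gives $R^\alpha\ge n^{1/3}$ and $\delta\ge n^{-1/3+\kappa/2}$. Since $L$ is polylogarithmic, the second term is at most $\delta$.
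\end{proof}

\subsection{Two vortex cores}

\begin{lemma}[A Ginzburg--Landau lower bound]\label{lem:GL}
There are absolute constants $T,c_0>0$ such that, for large $R$, every $v\in L^2(\mA;\mathbb C)$ and $w:=e^{T\Delta}v$ satisfy
\[
\mF(v)\ge\frac{1-CR^{-2}}2\int|\nabla w|^2+2c_0\int|v-w|^2 .
\]
\end{lemma}

\begin{proof}
All three quadratic forms are diagonal in spherical harmonics. In degree $j$, the eigenvalue of $-\Delta$ is $\lambda=j(j+1)/R^2$. By the Funk--Hecke formula, the eigenvalue of $\mF$ is
\[
m=8\int_0^1\bigl(1-P_j(\cos(t/R))\bigr)R\sin(t/R)\dd t .
\]
The Legendre polynomial satisfies $P_j'(1)=j(j+1)/2$ and $|P_j''|\le(j(j+1))^2/8$ on $[-1,1]$. Hence $m\ge\beta\lambda/2-C_*\lambda^2$, where $\beta=1-CR^{-2}$ and $C_*\ge1$ is absolute. Applying \eqref{eq:smooth} to a spherical harmonic also gives
\[
m\ge c\min_h\bigl(\lambda h^2+(1-h)^2\bigr)=c\lambda/(1+\lambda).
\]
Put $\lambda_0:=1/(10C_*)$ and take $T\ge1/\lambda_0$. For $\lambda\le\lambda_0$, the first bound gives
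\[
m-\tfrac\beta2\lambda e^{-2T\lambda}\ge\tfrac14\lambda\min\{T\lambda,1\}\ge\tfrac1{4T}(1-e^{-T\lambda})^2 .
\]
For $\lambda\ge\lambda_0$, the second bound shows that the left side exceeds a positive constant when $T$ is large.
\end{proof}

\begin{lemma}[Localization of the cores]\label{lem:cores}
There are points $a$ and $b$, within distance $4L$ of the north and south poles respectively, such that $\tilde u$ oscillates by at most $1/50$ on $B(x,2)$ whenever $d(x,\{a,b\})\ge C$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the energy budget.} We have $|\nabla\varphi|=1/(R\sin(p/R))$. Taylor's formula and balance show that the state $q\equiv0$ has energy at most
\[
C+\int_{p\ge2}\Bigl(\frac{1+C\delta}2|\nabla\varphi|^2+\frac C{p^3}\Bigr)\le2\pi\log R+C .
\]
Put $w:=e^{T\Delta}\tilde u$ and $P:=\int|\tilde u-w|^2$. Let $\nu$ be the measure with density $\frac12|\nabla w|^2+c_0|\tilde u-w|^2$. By \eqref{eq:FE} and Lemma~\ref{lem:GL},
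\begin{equation}\label{eq:budget}
\nu(\mA)+c_0P+\bigl(\mE_s(q)-\mE(\theta)\bigr)\le2\pi\log R+C .
\end{equation}
All three terms on the left are nonnegative.

Since the curvature is nonnegative, the heat kernel at time $T$ has second moment at most $4T$, and $|\nabla w|\le C$ \cite{BGL14}. Also $|w|\le1$. By \eqref{eq:slow}, on $\{p\ge3L\}$ we have $w=e^{\ii(\varphi+H\tilde q)}+o(1)$. Therefore $Z:=\{|w|\le1/2\}$ lies in $\{p<3L\}$, and $w$ has degree $\pm1$ around each of the two caps.

\textbf{Step 2: growing discs.} Cover $Z$ by the unit discs centered at a maximal $1$-separated subset of $Z$, and let $k$ be their number. The gradient bound and $|\tilde u-w|\ge1-|w|$ give $k\le CP\le C\ell$.

Whenever two discs meet, replace them by one disc that contains both and whose radius is the sum of their radii. Between such mergers, let each radius grow according to $\dot r=r$. At time $t$ we have disjoint discs covering $Z$, each of radius at least $e^t$, with total radius $ke^t$. We stop at the time $t_*$ when $ke^{t_*}=R/10$, so that no disc reaches the equator.

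Call a disc \emph{charged} if $w$ has nonzero degree on its boundary. Let $m(t)$ be the number of charged discs. Degrees add under merging, so $m$ is nonincreasing. Each hemisphere contains a charged disc, so $m\ge2$.

On the boundary of a charged disc of radius $r$, let $\sigma$ be the arclength derivative of $\arg w$. Since $|w|^{-2}\le1+6(1-|w|)$ there,
\[
\tfrac12|w|^2\sigma^2+c_0(1-|w|)^2\ge\frac{|\sigma|}r-\frac1{2r^2|w|^2}+c_0(1-|w|)^2\ge\frac{|\sigma|}r-\frac1{2r^2}-\frac C{r^4}.
\]
The circle has length at most $2\pi r$, and $\int|\sigma|\ge2\pi$. So the density of $\nu$ has integral at least $\pi/r-C/r^3$ over the circle. The annuli swept out by the circles are disjoint. Hence the region swept by charged circles during a set of times $\mathcal T$ has $\nu$-measure at least
\begin{equation}\label{eq:sweep}
\int_{\mathcal T}m(t)\,(\pi-Ce^{-2t})_+\dd t .
\end{equation}

Take $\mathcal T=[0,t_*]$ and compare with \eqref{eq:budget}. This gives $ck-2\pi\log k\le C$, so $k\le C$ and $t_*=\log R-O(1)$. The same comparison now gives $\mE_s(q)-\mE(\theta)\le C$, and $m(t_1)=2$ for some $t_1\le C$. Let $a$ and $b$ be the centers of the two charged discs at time $t_1$.

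\textbf{Step 3: bounded energy away from $a$ and $b$.} For $t\ge t_1$, every boundary point of the disc containing $a$ is at distance between $e^t-e^{t_1}$ and $2ke^t$ from $a$. The same holds for $b$. Let $r:=d(x,\{a,b\})\ge10$. The two charged circles can meet $B(x,r/2)$ only during a set of times of bounded length. Applying \eqref{eq:sweep} to the remaining times in $[t_1,t_*]$ gives
\[
\nu\bigl(\mA\setminus B(x,r/2)\bigr)\ge2\pi\log R-C .
\]
Thus $\nu(B(x,r/2))\le C$. Writing $\tilde u=w+(\tilde u-w)$, we obtain $D(u;B(x,r/4))\le C$. Now $\mE_s(q)-\mE(\theta)$ is a bounded sum of nonnegative edge terms. So the edges in $B(x,r/4)$ contribute at most $C$ to $\mE_s(q)$.

\textbf{Step 4: a circle with small oscillation.} Let $r_0$ be a large constant, and suppose that $r\ge4r_0$. Let $d_0$ be the distance from $x$ to $\{p=s\}$. Call $t\in[100,r_0-20]$ admissible if $t\notin[2d_0/3,2d_0]$. For large $n$, an admissible circle $\partial B(x,t)$ either stays far from $\{p=s\}$ or crosses it twice, at angles larger than $\pi/4$.

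Let $E(t)$ be the $\mE_s$-energy of the edges in $\{|d(x,\cdot)-t|\le10\}$. We have $\int_{100}^{r_0-20}E\le C$, while $\int\mathrm dt/t$ over the admissible radii is at least $\log r_0-C$. Hence some admissible $t$ satisfies $tE(t)\le C/\log r_0$.

Place points $x_1,x_2,\dots$ along this circle with spacing between $1/2$ and $1$, including the crossing points if there are any. Then
\[
\sum_j\sqrt{e(x_j)}\le C\sqrt{tE(t)}\le C/\sqrt{\log r_0}.
\]
The discs $B(x_j,3)$ cover the ring $\Gamma:=\{|d(x,\cdot)-t|\le1\}$, and consecutive discs share labels. The outer part of the circle is connected. The discs centered on its closure cover the outer part of $\Gamma$, and consecutive ones share outer labels.

If $B(x,t+1)$ contains an outer point, use a smooth branch of $\varphi$ on it to make $\theta$ real-valued. Otherwise choose real representatives arbitrarily. Put $\eta:=1/100$. For $r_0$ large, Proposition~\ref{prop:local}(ii) yields $z\in\R$ such that every label in $\Gamma$ has $\theta_i\in[z-\eta,z+\eta]$. This holds as real numbers for outer labels, and modulo $2\pi$ for inner ones.

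\textbf{Step 5: folding.} Let $F$ be the continuous $2\pi$-periodic function that is the identity on $[-\eta,\eta]$ and is affine on $[\eta,2\pi-\eta]$. Replace $\theta_i$ by $z+F(\theta_i-z)$ for all labels in $B(x,t+1)$. On $\Gamma$ this only shifts inner phases by multiples of $2\pi$, so the edges leaving the disc are unaffected.

On an edge inside the disc, the new increment is at most $2\eta$ in absolute value. It is also at most the old distance between the two phases on $\R/2\pi\mathbb Z$. It is strictly smaller than that distance if exactly one of the two phases lies on the arc $[z-\eta,z+\eta]$. By minimality, there is no such edge. The labels in $B(x,t+1)$ span a connected graph, so all their phases lie on this arc.
\end{proof}

\subsection{Moving the cores to the poles}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Take $s=2L$. We turn $q$ into a competitor for $M(L)$.

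\textbf{Step 1: a half-turn.} On $U:=\{p>R/2\}$, write $\tilde u=e^{\ii(\varphi+f)}$, where $f(x):=q_i+A(x,\xi_i)$ on $Q_i$. For a band $Y$, put
\[
\|g\|_Y^2:=\iint_{x,y\in Y,\ d\le1}|g(x)-g(y)|^2\dd x\dd y+R^{-2}\int_Yg^2 .
\]
We have $|f-\tilde q|\le C\delta/R$. So Lemma~\ref{lem:decay}, \eqref{eq:shell} and \eqref{eq:poincare} give $\|f-z\|_U^2\le C\delta$ for some constant $z$.

Let $S$ be the rotation by $\pi$ about the axis through the midpoint of $a$ and the north pole. It exchanges these two points. Let $Y\subset U$ be the band between the northern latitudes $\pi/8$ and $\pi/4$, measured relative to this axis. On $Y$ we have $\varphi\circ S=\varphi+\pi+g_0$ modulo $2\pi$, where
\[
|g_0|\le CL/R,\qquad |\nabla g_0|\le CL/R^2,\qquad g_0\circ S=-g_0 .
\]
Put $g:=g_0+f\circ S-f$. Since $L^2/R^2\le\delta$, we obtain
\[
-\tilde u\circ S=\tilde u\,e^{\ii g}\ \text{ on }Y,\qquad g\circ S=-g,\qquad\|g\|_Y^2\le C\delta .
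\]

\textbf{Step 2: gluing at quadratic cost.} Let $\chi$ be an $S$-invariant cutoff, with $|\nabla\chi|\le C/R$, that passes from $0$ in the south to $1$ in the north within the middle third of $Y$. Define
\[
v:=\begin{cases}-\tilde u\circ S&\text{north of }Y,\\ \tilde u\,e^{\ii\chi g}&\text{on }Y,\\ \tilde u&\text{south of }Y.\end{cases}
\]
Then $v':=-v\circ S$ equals $\tilde u$ north of $Y$, equals $\tilde ue^{\ii(1-\chi)g}$ on $Y$, and equals $-\tilde u\circ S$ south of $Y$.

The function $G(t)=1-\cos t$ satisfies
\[
G(t+t_1)+G(t+t_2)\le G(t)+G(t+t_1+t_2)+|t_1t_2| .
\]
Apply this to each pair in $Y$ at distance at most $1$. Here $t$ is the phase increment of $\tilde u$, and $t_1,t_2$ are the increments of $\chi g$ and $(1-\chi)g$. For all other pairs, $v$ and $v'$ together have the same energy as $\tilde u$ and $\tilde u\circ S$. Therefore
\[
\mF(v)+\mF(v')\le\mF(\tilde u)+\mF(\tilde u\circ S)+C\|g\|_Y^2 .
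\]
By rotation invariance, $\mF(v)\le\mF(\tilde u)+C\delta$.

Now apply the same construction to $v$ in the corresponding southern band, where $v=\tilde u$, using the half-turn that exchanges $b$ with the south pole. We obtain $v^\sharp:\mA\to\mathbb S^1$ that equals $\tilde u$ near the equator and satisfies
\begin{equation}\label{eq:glued}
\mF(v^\sharp)\le\mF(\tilde u)+C\delta .
\end{equation}

\textbf{Step 3: lifting.} By \eqref{eq:slow}, $f$ has increments $o(1)$ over bounded distances. Hence $\sup|g|=o(R)$, and $\chi g$ also has increments $o(1)$. The same holds in the southern band. Together with Lemma~\ref{lem:cores}, this shows that $v^\sharp e^{-\ii\varphi}$ oscillates by at most $1/20$ on every disc of radius $2$ centered in $\{p>L/2\}$.

Consequently $H(v^\sharp e^{-\ii\varphi})$ is continuous and nonvanishing on this annulus. On the equator it equals $e^{\ii Hf}+o(1)$, so its winding number is zero and it has a continuous real argument. Thus $v^\sharp=e^{\ii(\varphi+f^\sharp)}$ on $\{p>L-1\}$, where $f^\sharp$ is real and has increments at most $1/2$ over distances at most $2$.

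\textbf{Step 4: returning to Dirac states.} Choose $y_i\in Q_i$ independently and uniformly, and give vertex $i$ the state $v^\sharp(y_i)$. By \eqref{eq:shell}, the expected value of $\mE$ is at most $(1+C\delta)\mF(v^\sharp)$. Fix a choice that achieves this bound.

For $p(\xi_i)>L$, represent this state by $q_i^\sharp:=f^\sharp(y_i)+A(\xi_i,y_i)$. Elsewhere use any representative. Every edge with both endpoints in $\{p>L\}$ then has $|t_{ij}|<1$, so $\mE_L$ and $\mE$ agree at this state. By \eqref{eq:glued} and \eqref{eq:FE},
\[
M(L)\le(1+C\delta)\mF(v^\sharp)\le\mE(\theta)+C\delta\ell\le M(2L)+C\delta\ell .\qedhere
\]
\end{proof}

\section{Proofs of the Main Theorems}\label{app:pin}

\begin{proof}[Proof of Theorem~\ref{thm:pin}]
Write $M_k:=M(s_k)$ and $f_k:=M_k-M_{k+1}\ge0$. Let $\mN$ be the event that $\mG$ holds and none of $\mE_{s_1},\dots,\mE_{s_J}$ has a cohesive minimizer. By Lemma~\ref{lem:good}, it suffices to prove $\Prob(\mN)\le C/\ell$. We use that the pair $(\xi,\xi^{i,y})$ is exchangeable when $y$ has law $\rho$ and is independent of $\xi$.

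\textbf{Step 1: resampling changes the gap.} Work on $\mN$ and fix $0\le k<J$. Let $e$ and $V$ belong to a minimizer of $\mE_{s_{k+1}}$. This minimizer has an outer edge with $|t_{ij}|\ge1$; let $x$ be one of its endpoints. Proposition~\ref{prop:local}(ii) gives $e(x)\ge c_1$ for a constant $c_1>0$. Put $I:=\{i:\xi_i\in B(x,10)\}$. By Proposition~\ref{prop:dirac},
\[
\sum_{i\in I}V(\xi_i)\ge c_1 .
\]
Since $|I|\le CN$, we can fix $\tau=c_2/N$, with a constant $c_2\le1/4$, such that $|I|\tau\le c_1/8$ always holds.

We claim that, for all $i\in I$ and $y\in\mA$,
\begin{equation}\label{eq:kick}
\nabla_{i,y}M_{k+1}\le V(y)-V(\xi_i),\qquad\nabla_{i,y}M_k\ge-\tau .
\end{equation}
The first inequality is Proposition~\ref{prop:dirac}. For the second, let $V'$ belong to a minimizer of $\mE_{s_k}$ for the regular labels $\xi^{i,y}$. Moving label $i$ back to $\xi_i$ shows that $M_k(\xi)-M_k(\xi^{i,y})\le V'(\xi_i)$. Since $p(\xi_i)>s_k+\Lambda$, Proposition~\ref{prop:local} gives $V'(\xi_i)\le C/(N\ell)\le\tau$.

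Note also that $\int V\dd\rho=o(\tau)$ by \eqref{eq:Vmean}.

\textbf{Step 2: the case $n\varepsilon^2\ge\ell^6$.} We have $\Ex\,\mL M_k=0$ by exchangeability, and $|\mL M_k|\le Cn^3$ for all labels. Proposition~\ref{prop:drift} and Lemma~\ref{lem:good} therefore give
\[
\Ex|\mL M_k|=2\,\Ex(\mL M_k)_+\le C\delta\ell\qquad(0\le k\le J).
\]
Put $\gamma:=\delta\ell^{-4}$, so that $\gamma\ge1/(4N)\ge\tau$. Let $g_k:=\min\{f_k,2\gamma\}$. By exchangeability,
\begin{equation}\label{eq:dirichlet}
\Ex\sum_i\int\nabla_{i,y}f_k\,\nabla_{i,y}g_k\,\rho(\mathrm dy)=-2\,\Ex[g_k\,\mL f_k]\le C\gamma\delta\ell .
\end{equation}
Every integrand on the left is nonnegative. If $f_k\le\gamma$, then it is also at least $\tau(\nabla_{i,y}f_k-\tau)$. Indeed, in that case $\nabla_{i,y}f_k\ge\tau$ implies $\nabla_{i,y}g_k\ge\tau$.

On $\mN\cap\{f_k\le\gamma\}$, the bounds \eqref{eq:kick} show that the terms with $i\in I$ sum to at least $\tau(c_1-3|I|\tau)\ge c/N$. So \eqref{eq:dirichlet} yields
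\[
\Prob\bigl(\mN\cap\{f_k\le\gamma\}\bigr)\le CN\gamma\delta\ell=C/\ell .
\]
On the other hand, Proposition~\ref{prop:flat} gives $\sum_kf_k\le C\delta\ell$ on $\mG$. Hence at most $C\ell^5\le J/2$ of the gaps exceed $\gamma$. Summing over $k$, we get $\frac J2\Prob(\mN)\le CJ/\ell$.

\textbf{Step 3: the case $n\varepsilon^2<\ell^6$.} Let $\mathcal R_k$ be the set of pairs $(\xi,\xi')$ such that
\[
\xi'\text{ is regular},\qquad f_k(\xi')\ge\tau,\qquad M_{k+1}(\xi)-M_{k+1}(\xi')\ge\tau .
\]
On $\mN$, some $i\in I$ has $V(\xi_i)\ge8\tau$, and $V(y)\le\tau$ on a set of $\rho$-measure at least $1/2$. For such $i$ and $y$, the bounds \eqref{eq:kick} and $f_k(\xi)\ge0$ give $(\xi,\xi^{i,y})\in\mathcal R_k$. By exchangeability,
\[
\tfrac12\Prob(\mN)\le\sum_i\Prob\bigl((\xi,\xi^{i,y})\in\mathcal R_k\bigr)=\sum_i\Prob\bigl((\xi^{i,y},\xi)\in\mathcal R_k\bigr).
\]
For regular $\xi$, Proposition~\ref{prop:dirac}, \eqref{eq:Vmean} and Markov's inequality give
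\[
\rho\{y:\nabla_{i,y}M_{k+1}\ge\tau\}\le C\ell/(n\tau).
\]
Therefore $\Prob(\mN)\le C(\ell/\tau)\,\Prob(\xi\text{ is regular and }f_k\ge\tau)$. For regular labels $\sum_kf_k\le M_0\le C\ell$, so at most $C\ell/\tau$ gaps reach $\tau$. Summing over $k$, we get
\[
J\,\Prob(\mN)\le C\ell^2/\tau^2\le C\ell^{14}.
\]
Since $J\ge\ell^{15}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) Spurious minimizers.} Choose at least $cR^2/L^2$ axes whose poles are pairwise at distance at least $10L$. By Theorem~\ref{thm:pin} and Markov's inequality, with probability at least $1-C/\ell$ the event $\mG$ holds and at least half of these axes have a cohesive minimizer with $s\le2L$. The graph is then connected, and by Proposition~\ref{prop:cohesive} each of these states is a local minimizer of $\mE$.

For each axis, take a cycle of the graph that closely follows the circle of radius $3L$ about its north pole. This cycle is outer for all the axes. By Proposition~\ref{prop:cohesive}, the minimizer of that axis has winding number $\pm1$ along it. The minimizers of the other axes, and all synchronized states, have winding number $0$. Winding numbers are unchanged by a common rotation of the phases, so (i) follows.

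\textbf{(ii) Orbit structure.} Fix $\eta>0$. By Lemma~\ref{lem:decay} and \eqref{eq:poincare}, there is $z\in\R$ with
\[
\frac1n\sum_{p(\xi_i)>\eta R}(q_i-z)^2\le C_\eta\delta .
\]
The remaining labels form a fraction at most $C\eta^2$. Hence the quantity in (ii), minimized over $z$, is at most $C_\eta\delta+C\eta^2$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
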